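\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithmdef}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\title{On the Optimality of Gradient Square-Summability for AdaGrad in Smooth Convex Optimization}
\author{Claude}
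\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Besan\c{c}on and Le proved that, on a convex function with a locally Lipschitz gradient and a minimizer, the three main AdaGrad variants (AdaNorm, AdaDiag, AdaFull) converge exactly when their gradients are square-summable. We show that square-summability is the best possible conclusion. On an explicit convex quartic in two variables, and for an open set of initializations and hyperparameters, all three variants converge along a path of infinite length, with gradient norms of order $k^{-3/4}$. More generally, let $\eta$ be the step size and $\delta^2$ the initial accumulator. Whenever $L>2\delta/\eta$, every sufficiently regular square-summable rate no faster than $k^{-3/4}$ is attained on a convex $L$-smooth function. In this regime, the bounds $o(T^{-1/2})$ on the smallest gradient norm and $o(\sqrt T)$ on the path length after $T$ steps are optimal, even for $C^\infty$ objectives. For $L<2\delta/\eta$, they improve to $o(1/T)$ and $O(\sqrt{\ln T})$. Finally, for every $\kappa>2/3$, we give a convex polynomial on which the last-iterate gap of AdaNorm and AdaDiag is not $O(k^{-\kappa})$, again for an open set of initializations and hyperparameters.
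\end{abstract}

\section{Introduction}

\paragraph{Setting.} Let $f:\R^n\to\R$ be convex, with a locally Lipschitz gradient and at least one minimizer. We study the deterministic, unconstrained AdaGrad algorithms \citep{duchi2011,mcmahan2010} applied to $f$. For their iterates $x_k$, we write
\[
g_k=\nabla f(x_k),\qquad \Len_T=\sum_{k<T}\norm{x_{k+1}-x_k}.
\]
\citet{besancon2026} showed that $x_k$ converges to a minimizer if and only if $\sum_k\norm{g_k}^2<\infty$, and they derive their convergence results from this criterion. We ask whether a convergent run must satisfy anything stronger.

\paragraph{Why go beyond square-summability?} For an $L$-smooth objective that is bounded below, square-summability holds without convexity \citep{antonakopoulos2022}. One expects convexity to give more, as it does for gradient descent. With a step size at most $1/L$ and a minimizer, the gradient norms of that method are $O(1/k)$ and its path has finite length. Finite length is also the usual conclusion of convergence proofs based on the Kurdyka--\L ojasiewicz (KL) inequality, which \citet{besancon2026} propose as a next step for AdaGrad. The question also determines how long one waits for the stopping test $\norm{g_k}\le\varepsilon$.

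We show that AdaGrad can lose both properties on a convex polynomial, where convexity and the KL inequality hold together. In our examples the curvature increases slowly along the path to the minimizer. The accumulator grows just enough to follow it, so the effective step size stays at the stability limit forever.

\paragraph{Contributions.} Table~\ref{tab:summary} collects the main rates. All our examples are two-dimensional and have a unique minimizer, and each lower bound holds on a nonempty open set of initializations.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
 & $L$-smooth, $L<2\delta/\eta$ & $L$-smooth, $L>2\delta/\eta$ & Quartic example\\
 & (Proposition~\ref{prop:small}) & (Corollary~\ref{cor:optimal}) & (Theorem~\ref{thm:poly})\\
\midrule
$\min_{k\le T}\norm{g_k}$ & $o(1/T)$ & $o(T^{-1/2})$, \textbf{optimal} & \textbf{of order} $T^{-3/4}$\\[2pt]
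$\Len_T$ & $O(\sqrt{\ln T})$ & $o(\sqrt T)$, \textbf{optimal} & \textbf{of order} $T^{1/4}$\\
\bottomrule
\end{tabular}
\caption{Rates for the three variants on convex functions with a minimizer, with step size $\eta$ and initial accumulator $\delta^2$. Bold text marks the lower bounds proved here.}
\label{tab:summary}
\end{table}

\begin{enumerate}[leftmargin=*]
\item For an open set of triples $(x_0,\eta,\delta)$, all three variants converge with infinite path length on the convex polynomial
\[
f_4(y,v)=\tfrac12(1-v+2v^2)\,y^2+y^4+v^4 .
\]
We find the exact order of $\norm{g_k}$ for this example and for its analogues of higher even degree (Theorem~\ref{thm:poly}).
\item We prove a converse to the criterion of Besan\c{c}on and Le. A rate that is regular in the sense of Definition~\ref{def:profile} is the order of $\norm{g_k}$ along a convergent run if and only if it is square-summable (Theorem~\ref{thm:profile}). The objective can be taken $L$-smooth for any $L>2\delta/\eta$, and this threshold cannot be lowered. In particular, on one fixed $C^\infty$ convex $L$-smooth function, reaching $\norm{g_k}\le\varepsilon$ takes of order $\varepsilon^{-2}/\ln^2(1/\varepsilon)$ iterations. Gradient descent with step size $1/L$ needs $O(1/\varepsilon)$.
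\item For AdaNorm and AdaDiag with smaller step sizes, the same polynomials produce infinitely many spikes in the objective value (Theorem~\ref{thm:burst}). The last iterate misses the rate $O(1/k)$ in degree six. For each $\kappa>2/3$, it misses $O(k^{-\kappa})$ in a sufficiently high degree.
\end{enumerate}

\paragraph{Related work.} \citet{traore2021} proved square-summability and iterate convergence for AdaNorm and AdaDiag on convex $L$-smooth functions. \citet{besancon2026} added AdaFull and weaker smoothness assumptions. Their counterexamples are a nonconvex spiral and, in the revised version, a divergent AdaDiag run under $(L_0,L_1)$-smoothness. All the runs constructed here converge.

In the nonconvex setting, the rate $O(T^{-1/2})$ for the smallest gradient norm appears in \citet{ward2019}, and \citet{gratton2024} show by interpolation that it is essentially sharp. We obtain sharpness for convex objectives with a minimizer. For such objectives, the rate $O(1/T)$ in value is known for averaged iterates \citep{levy2018,liu2023}, and \citet{liu2023} modify the algorithm to obtain last-iterate guarantees. Recent lower bounds for convex problems concern nonsmooth objectives \citep{preobrazhenskaia2026}, noisy gradients \citep{ou2026} or composite objectives \citep{bojovic2026}. Our examples have none of these features.

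Finite length for convex gradient flows goes back to \citet{manselli1991}. See \citet{gupta2021} and \citet{bohm2022} for gradient descent, and \citet{absil2005} and \citet{attouch2013} for descent methods under the KL inequality.

The mechanism we use is the \emph{edge of stability}, observed in neural network training by \citet{cohen2021,cohen2022}. The leading-order oscillator in our proofs and its conserved energy come from the self-stabilization analysis of gradient descent by \citet{damian2023}. Correcting an energy by a cross term is also a standard device. Our task is to control this oscillator for infinite time, with an adaptive preconditioner and a driving force that tends to zero.

\section{Algorithms and known guarantees}

This section fixes the notation and records the upper bounds against which our examples are measured.

\subsection{The three AdaGrad variants}

\begin{algorithmdef}[AdaGrad]
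Given $x_0\in\R^n$ and $\eta,\delta>0$, set
\[
x_{k+1}=x_k-\eta\,G_k^{-1/2}g_k,\qquad G_k=\delta^2I+\sum_{j=0}^k\cA(g_jg_j^\top).
\]
Here $\cA(M)=\tr(M)I$ for AdaNorm, $\cA(M)=\diag(M)$ for AdaDiag, and $\cA(M)=M$ for AdaFull.
\end{algorithmdef}

A function is $L$-smooth if its gradient is $L$-Lipschitz. In the statements of our results, $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for all $k\ge1$. These constants may depend on the run.

\begin{remark}[Scaling]\label{rem:scaling}
Let $c,c'>0$. If $\{x_k\}$ is a run on $f$ with parameters $(\eta,\delta)$, then $\{cx_k\}$ is a run on $cc'f(\cdot/c)$ with parameters $(c\eta,c'\delta)$. The smoothness constant is multiplied by $c'/c$. An example for one pair $(\eta,\delta)$ therefore gives an example for every pair, with the same value of $L\eta/\delta$.
\end{remark}

\subsection{Upper bounds}

\begin{theorem}[\citealp{traore2021,besancon2026}]\label{thm:known}
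Let $f$ be convex, with a locally Lipschitz gradient and a minimizer. For each variant, convergence of $\{x_k\}$ to a minimizer, boundedness of $\{x_k\}$, and $\sum_k\norm{g_k}^2<\infty$ are equivalent. If $f$ is also $L$-smooth, these properties hold for all $x_0$, $\eta$ and $\delta$.
\end{theorem}

Along such a convergent run, $\delta^2I\preceq G_k\preceq(\delta^2+\sum_j\norm{g_j}^2)I$. Hence $\norm{x_{k+1}-x_k}$ and $\norm{g_k}$ agree up to constant factors. Moreover,
\begin{equation}\label{eq:upper}
\min_{k\le T}\norm{g_k}=o(T^{-1/2}),\qquad \Len_T=o(\sqrt T).
\end{equation}
The first bound follows from $T\min_{k\le T}\norm{g_k}^2\le2\sum_{k\ge T/2}\norm{g_k}^2$. The second follows from the Cauchy--Schwarz inequality applied to a tail of the series. Both improve if the initial step size is already stable.

\begin{proposition}[Stable initial step size]\label{prop:small}
Let $f$ be convex and $L$-smooth with a minimizer $x^\star$, and let $L<2\delta/\eta$. Then each variant satisfies $\sum_k(k+1)\norm{g_k}^2<\infty$. In particular, $\min_{k\le T}\norm{g_k}=o(1/T)$ and $\Len_T=O(\sqrt{\ln T})$.
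\end{proposition}

\begin{proof}
The matrices $W_k=G_k^{1/2}$ are nondecreasing. By Theorem~\ref{thm:known} they are bounded, and $D=\sup_k\norm{x_k-x^\star}$ is finite. Convexity gives
\[
2\eta\bigl(f(x_k)-f(x^\star)\bigr)\le\norm{x_k-x^\star}_{W_k}^2-\norm{x_{k+1}-x^\star}_{W_k}^2+\tfrac{\eta^2}{\delta}\norm{g_k}^2 .
\]
The partial sums of the right-hand side are at most $D^2\sup_k\tr W_k+\frac{\eta^2}{\delta}\sum_k\norm{g_k}^2$, so the gaps are summable. Next, $L$-smoothness gives
\[
f(x_k)-f(x_{k+1})\ge\eta\Bigl(1-\frac{L\eta}{2\delta}\Bigr)g_k^\top W_k^{-1}g_k\ge c\norm{g_k}^2
\]
for some $c>0$. Hence $c\sum_{j\ge k}\norm{g_j}^2\le f(x_k)-f(x^\star)$, and summing over $k$ proves the first claim. The other two follow as in \eqref{eq:upper}.
\end{proof}

\section{Infinite path length of AdaGrad on convex polynomials}

From now on $n=2$ and $x=(y,v)$. The coordinate $y$ oscillates across a valley, while $v$ moves slowly along its floor.

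\subsection{Definition of the objective functions}

\begin{definition}[Valley function]\label{def:valley}
Let $\omega$ be $C^2$ on an interval $(0,\bar v)$, with $\omega>0$ and $\omega'>0$. Assume that, as $v\downarrow0$,
\begin{equation}\label{eq:omega}
\omega\to0,\qquad \frac{\omega}{\omega'}\to0,\qquad \frac{\omega'}{\sqrt\omega}\to0,\qquad \omega\,\omega''=O(\omega'^2).
\end{equation}
The associated \emph{valley function} is defined for $|v|<\bar v$ by
\[
f(y,v)=\tfrac12\lambda(v)y^2+y^4+U(v),\qquad \lambda(v)=1-v+2v^2,\qquad U(v)=\int_0^{|v|}\omega .
\]
For an even integer $p\ge4$, we denote by $f_p$ the valley function with $U(v)=8^{p-4}v^p$.
\end{definition}

By \eqref{eq:omega}, the functions $\omega,\omega',\omega''$ tend to zero at $0$. Thus $f$ is $C^3$ and $\nabla^2f(0)=\diag(1,0)$. Since $\lambda\ge7/8$, the origin is the unique minimizer, and $f(0)=0$.

\begin{lemma}[Convexity]\label{lem:convex}
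Every valley function is convex near the origin, and $f_p$ is convex on $\R^2$.
\end{lemma}

\begin{proof}
We have $f_{yy}=\lambda+12y^2>0$, $f_{yv}=\lambda'y$ and $f_{vv}=2y^2+U''$, with $U''\ge0$. Therefore
\[
\det\nabla^2f\ge y^2\bigl(2\lambda-\lambda'^2+12U''\bigr)=y^2\bigl((1+3v)^2-21v^2+12U''\bigr).
\]
This is nonnegative for $|v|\le1/8$. For $f_p$ and $|v|\ge1/8$, it is nonnegative because $U''\ge12v^2$.
\end{proof}

\subsection{Convergence at the edge of stability}

The next definition describes the sets of parameters on which our lower bounds hold.

\begin{definition}[Robust property]\label{def:robust}
Fix a valley function and one or more variants. A property of runs holds \emph{robustly at step size $\eta_0$} if, for every $\varepsilon>0$, there is an open set $\mathcal O$ of triples $(x_0,\eta,\delta)$ such that:
\begin{enumerate}[leftmargin=*]
\item $\mathcal O$ contains a triple $(\bar x,\eta_0,\bar\delta)$ with $|\bar\delta-\eta_0/2|<\varepsilon$;
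\item every run of these variants with parameters in $\mathcal O$ stays in the ball $B(0,\varepsilon)$, converges to $0$, and has the property.
\end{enumerate}
\end{definition}

\begin{proposition}[Persistent oscillation]\label{prop:steady}
Let $f$ be a valley function and $\eta_0>1$. For all three variants, the following holds robustly at step size $\eta_0$. There is a positive sequence $w_k$ decreasing to $0$ such that
\begin{equation}\label{eq:steady}
\norm{g_k}^2\asymp\omega(w_k),\qquad \int_{w_k}^{w_0}\frac{dv}{\omega(v)}\asymp k,
\end{equation}
and the largest eigenvalue of $\eta G_k^{-1/2}\nabla^2f(0)$ tends to $2$.
\end{proposition}

The complete proof is in Appendix~\ref{app:steady}. We describe its idea for AdaDiag. Let $a$ be the effective step size of the coordinate $y$, and let $s=a\lambda(v)-2$ measure the excess over the stability limit. To leading order, one iteration acts by
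\[
y\mapsto-(1+s)y,\qquad v\mapsto v+y^2-2\omega(v),\qquad s\mapsto s+4\omega(v)-\Bigl(2+\frac4{\eta^2}\Bigr)y^2 .
\]
Progress along the valley increases $s$. The oscillation reduces $s$ in two ways: it pushes $v$ back, and it increases the accumulator. The first effect accounts for the fraction
\begin{equation}\label{eq:chi}
\chi=\frac{\eta^2}{\eta^2+2}
\end{equation}
of the reduction. These effects balance when $s=0$ and $y^2=2\chi\omega(v)$. The gradient norm is then of order $\sqrt{\omega(v)}$, far above its value $\omega(v)$ on the valley floor. We show that a run started near this balance stays near it forever if $\chi>1/3$, that is, if $\eta>1$.

\begin{theorem}[Exact rates on convex polynomials]\label{thm:poly}
Let $p\ge4$ be even and $\eta_0>1$. On the convex polynomial $f_p$, all three variants satisfy, robustly at step size $\eta_0$,
\[
\norm{g_k}\asymp k^{-\frac12-\frac1{2(p-2)}},\qquad \Len_T\asymp T^{\frac12-\frac1{2(p-2)}} .
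\]
In particular, the path has infinite length, and $\sum_k\norm{g_k}^q=\infty$ for $0<q\le2-\frac{2}{p-1}$.
\end{theorem}

\begin{proof}
Here $\omega$ is a positive multiple of $v^{p-1}$. By \eqref{eq:steady}, $w_k\asymp k^{-1/(p-2)}$ and $\norm{g_k}^2\asymp k^{-(p-1)/(p-2)}$. The remaining claims follow by summation.
\end{proof}

By Remark~\ref{rem:scaling}, the same rates occur for every pair $(\eta,\delta)$ on a rescaled copy of $f_p$. A KL analysis of AdaGrad that allows arbitrary step sizes therefore cannot conclude that the path has finite length, even under convexity.

\section{Attainable gradient rates under $L$-smoothness}

We now choose $\omega$ so as to prescribe the decay of the gradients.

\begin{definition}[Regular rate]\label{def:profile}
A sequence $\{r_k\}_{k\ge1}$ is a \emph{regular rate} if $r_k=\sqrt{\ell(\ln k)/k}$ for a $C^\infty$ function $\ell:[0,\infty)\to(0,\infty)$ such that $|\ell'|\le\ell/2$ and each ratio $\ell^{(j)}/\ell$ is bounded.
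\end{definition}

A regular rate is decreasing and is at least a constant times $k^{-3/4}$. Examples are $k^{-\gamma}$ for $1/4\le\gamma\le3/4$, and $k^{-1/2}(4+\ln k)^{-1}$.

\begin{theorem}[Square-summability is the only restriction on regular rates]\label{thm:profile}
For a regular rate $\{r_k\}$, the following statements are equivalent.
\begin{enumerate}[leftmargin=*]
\item $\sum_kr_k^2<\infty$.
\item For all $\eta,\delta>0$ and $L>2\delta/\eta$, there are a convex $L$-smooth $C^3$ function on $\R^2$ with a unique minimizer and a nonempty open set of initializations from which all three variants converge with $\norm{g_k}\asymp r_k$.
\item Some variant has a convergent run with $\norm{g_k}\asymp r_k$ on some convex function with a locally Lipschitz gradient and a minimizer.
\end{enumerate}
If these statements hold and $\ell(\tau)\ge(4+\tau)^{-2}$, the function in statement~2 can be taken $C^\infty$.
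\end{theorem}

The proof uses an extension of a valley function to the whole plane that barely increases its curvature.

\begin{lemma}[Extension]\label{lem:extension}
Let $f$ be a valley function and $\varepsilon>0$. There is a convex $C^3$ function $\tilde f$ on $\R^2$ that equals $f$ near the origin and is $(1+\varepsilon)$-smooth and $\varepsilon$-Lipschitz. Its unique minimizer is $0$, and it is $C^\infty$ if $f$ is.
\end{lemma}

\begin{proof}
Fix three $C^\infty$ functions:
\begin{itemize}[leftmargin=*]
\item a cutoff $\psi$, equal to $1$ on $B(0,2)$ and supported in $B(0,3)$;
\item a convex function $\phi$ on $\R$, equal to $y^2/2$ on $[-3,3]$, with $\phi''\le1$ and $|\phi'|\le4$;
\item a convex function $\Omega$ on $\R^2$, vanishing on $B(0,1)$, with $\norm{\nabla\Omega}\le1$ and $\norm{\nabla^2\Omega}\le1$, whose Hessian is positive definite for $2\le\norm x\le3$.
\end{itemize}
For $\Omega$, take a small multiple of $\varphi(\norm x)$, where $\varphi=0$ on $[0,1]$ and $\varphi''$ is positive on $(1,4)$ and zero elsewhere. For small $t>0$, set
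\[
\tilde f(x)=t^2\phi(y/t)+\psi(x/t)\bigl(f(x)-\tfrac12y^2\bigr)+\tfrac\varepsilon2t^2\,\Omega(x/t).
\]
The function $f-y^2/2$ and its first two derivatives vanish at $0$. So the gradient and Hessian of the middle term tend to zero uniformly as $t\to0$. This gives the two Lipschitz bounds for small $t$.

On $B(0,2t)$, the function $\tilde f$ is $f$ plus a convex function, and Lemma~\ref{lem:convex} applies. For $2t\le\norm x\le3t$, the Hessian of the last term dominates that of the middle term. Elsewhere the middle term vanishes. Thus $\tilde f$ is convex, and its strict local minimizer $0$ is its only minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ is part of Theorem~\ref{thm:known}. We prove $1\Rightarrow2$.

By the integral test, $\ell$ is integrable. Together with $|\ell'|\le\ell/2$, this gives $\ell(\tau)\to0$ and $\ell(\tau)\ge\ell(0)e^{-\tau/2}$. Define $\omega$ by
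\[
R(\tau)=\int_\tau^\infty\ell,\qquad \omega(R(\tau))=e^{-\tau}\ell(\tau).
\]
At $v=R(\tau)$, we have $\frac{d}{dv}=-\frac1\ell\frac{d}{d\tau}$. Hence $\omega'=e^{-\tau}(1-\ell'/\ell)$, which lies between $\frac12e^{-\tau}$ and $\frac32e^{-\tau}$. By induction, $\omega^{(j)}$ equals $e^{-\tau}\ell^{1-j}$ times a polynomial in the bounded ratios $\ell^{(i)}/\ell$. It follows that
\[
\omega/\omega'=O(\ell),\qquad \omega'^2/\omega=O(e^{-\tau/2}),\qquad \omega\,\omega''=O(e^{-2\tau}),
\]
so \eqref{eq:omega} holds. If $\ell\ge(4+\tau)^{-2}$, all derivatives of $\omega$ tend to zero at $0$, and the valley function $f$ is $C^\infty$.

Choose $\varepsilon\in(0,1)$ with $2(1+\varepsilon)/(1-\varepsilon)<L\eta/\delta$, and let $\tilde f$ be given by Lemma~\ref{lem:extension}. Apply Proposition~\ref{prop:steady} with $\eta_0=2$. It gives $\bar\delta>1-\varepsilon$ and an open set of initializations whose runs with parameters $(2,\bar\delta)$ stay where $\tilde f=f$ and satisfy \eqref{eq:steady}. Writing $w_k=R(\tau_k)$, we obtain
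\[
e^{\tau_k}-e^{\tau_0}=\int_{w_k}^{w_0}\frac{dv}{\omega(v)}\asymp k .
\]
Thus $\tau_k=\ln k+O(1)$, and $\norm{g_k}^2\asymp e^{-\tau_k}\ell(\tau_k)\asymp r_k^2$. Finally, Remark~\ref{rem:scaling} carries $(2,\bar\delta)$ to $(\eta,\delta)$. The smoothness constant becomes $2(1+\varepsilon)\delta/(\bar\delta\eta)<L$.
\end{proof}

By Proposition~\ref{prop:small}, no regular rate is attained when $L<2\delta/\eta$. When $L>2\delta/\eta$, the choice $\ell(\tau)=(4+\tau)^{-2}$ gives a $C^\infty$ function with
\[
\norm{g_k}\asymp\frac1{\sqrt k\,(4+\ln k)} .
\]
For these runs, $\sum_k\norm{g_k}^q=\infty$ for every $0<q<2$. The first index with $\norm{g_k}\le\varepsilon$ is of order $\varepsilon^{-2}/\ln^2(1/\varepsilon)$ as $\varepsilon\to0$. Along a subsequence, the logarithm can be replaced by any factor tending to infinity.

\begin{corollary}[Optimality of \eqref{eq:upper}]\label{cor:optimal}
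Let $\eta,\delta>0$ and $L>2\delta/\eta$, and let $\varepsilon_T>0$ tend to zero. There are a convex $L$-smooth $C^\infty$ function on $\R^2$ with a unique minimizer and a nonempty open set of initializations from which each variant satisfies, for infinitely many $T$,
\[
\min_{k\le T}\norm{g_k}\ge\frac{\varepsilon_T}{\sqrt T}\qquad\text{and}\qquad \Len_T\ge\varepsilon_T\sqrt T .
\]
\end{corollary}

\begin{proof}
Choose increasing integers $T_j$ with $\varepsilon_{T_j}\le2^{-j}$, and put
\[
\ell(\tau)=(4+\tau)^{-2}+\sum_{j\ge1}2^{-j}\sech\Bigl(\frac{\tau-\ln T_j}{2}\Bigr).
\]
Each summand satisfies the derivative bounds of Definition~\ref{def:profile} with constants independent of $j$, and $\ell$ is integrable. Theorem~\ref{thm:profile} gives $\min_{k\le T_j}\norm{g_k}\ge c\,r_{T_j}\ge c\,2^{-j/2}T_j^{-1/2}$. Hence $\Len_{T_j}\ge c'2^{-j/2}T_j^{1/2}$. Both claims hold at $T=T_j$ for large $j$.
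\end{proof}

So far, $\delta$ has been matched to the curvature at the minimizer, whereas in practice it is usually tiny. The slow rates also occur in that regime, on an objective that does not depend on $\delta$.

\begin{corollary}[Arbitrarily small $\delta$]\label{cor:delta}
Let $\{r_k\}$ be a square-summable regular rate. There is a convex function $F$ on $\R^2$, with a Lipschitz gradient and a unique minimizer, that has the following property. For each variant, there are $\delta_0>0$ and a nonempty open set of pairs $(x_0,\eta)$ on which $\norm{g_k}\asymp r_k$ for every $\delta\in(0,\delta_0)$.
\end{corollary}

\begin{proof}
Take $\tilde f$ as in the proof of Theorem~\ref{thm:profile}, with $\varepsilon=1/100$. Let $\mathcal O\ni(\bar x,2,\bar\delta)$ be an open set from Proposition~\ref{prop:steady}, with $|\bar\delta-1|<\varepsilon$, whose runs stay in a ball of radius at most $\varepsilon$ where $\tilde f=f$. Let $\mathcal M$ be the convolution of the maximum function on $\R^3$ with an even mollifier supported in $B(0,\varepsilon)$. It is smooth, convex and nondecreasing in each argument. It equals the largest argument when that argument exceeds the others by $2\varepsilon$. Define
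\[
F(y,v)=\mathcal M\bigl(\tilde f(y,v),\ \bar\delta(y-\tfrac32),\ \bar\delta(v-1)\bigr).
\]
This function is convex with bounded Hessian, and it equals $\tilde f$ on $B(0,\varepsilon)$. Its gradient is $\bar\delta(0,1)$ near $\bar x+(2,2)$ and $\bar\delta(1,0)$ near $\bar x+(2,0)$.

Let $\eta$ be close to $2$, let $\delta$ be small, and put $\delta'=(\delta^2+\bar\delta^2)^{1/2}$. Start AdaDiag or AdaFull near $\bar x+(2,2)$. The first two gradients are the two vectors above, so
\[
G_1=\delta'^2I,\qquad x_2=x_0-\frac{\eta\bar\delta}{\delta'}(1,1).
\]
The rest of the run is the run with parameters $(x_2,\eta,\delta')$. This triple tends to $(\bar x,2,\bar\delta)$ as $(x_0,\eta,\delta)\to(\bar x+(2,2),2,0)$, so it lies in $\mathcal O$ for all nearby parameters. For AdaNorm, start near $\bar x+(2,0)$ and use one step instead of two.
\end{proof}

\section{Slow last-iterate convergence of AdaNorm and AdaDiag}

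In the runs of Theorem~\ref{thm:poly}, the gradient norm has the same order at all comparable times. For $\eta<1$, we construct runs on the same polynomials in which the amplitude of the oscillation repeatedly rises far above its average. These spikes slow down the objective values.

\begin{theorem}[Recurrent spikes]\label{thm:burst}
Let $p\ge4$ be even, let $0<\eta_0<1$, and let
\[
\kappa>\frac{2+\eta_0^2}{3}\cdot\frac{p-1}{p-2}.
\]
On $f_p$, AdaNorm and AdaDiag satisfy, robustly at step size $\eta_0$,
\[
\lim_{T\to\infty}\Len_T=\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\,k^\kappa\bigl(f_p(x_k)-\min f_p\bigr)=\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:burst}. For $p=6$ and $\eta_0=1/2$, the condition reads $\kappa>15/16$, so the gap is not $O(1/k)$. Taking $p$ large and $\eta_0$ small allows any $\kappa>2/3$. As in the proof of Theorem~\ref{thm:profile}, Lemma~\ref{lem:extension} and Remark~\ref{rem:scaling} transfer these examples to convex $L$-smooth $C^\infty$ functions, for any $\eta,\delta>0$ and $L>2\delta/\eta$.

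\section{Conclusion}

For arbitrary step sizes, convexity and $C^\infty$ regularity do not improve the bounds \eqref{eq:upper} that follow from square-summability. AdaGrad can tune itself exactly to the stability limit and remain there, from an open set of initializations and already on a convex quartic.

Our results are asymptotic, and we do not estimate the size of the open sets. We have not treated the boundary cases $L=2\delta/\eta$ and $\eta_0=1$. Theorem~\ref{thm:burst} is not proved for AdaFull, whose preconditioner need not preserve the line $y=0$. We also do not know whether $2/3$ is the worst last-iterate exponent on convex polynomials.

\appendix

\section{Coordinates near the stability limit}\label{app:coordinates}

Fix a variant and a valley function, and let $\eta$ range over a small compact neighborhood of $\eta_0$. The \emph{state} at time $k$ is $(x_k,P_k)$, where $P_k=\eta G_k^{-1/2}$. We drop the index $k$, mark the next state by a subscript $+$, and write $\Delta X=X_+-X$. One iteration is
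\begin{equation}\label{eq:map}
x_+=x-Pg,\qquad P_+=\eta\bigl(\eta^2P^{-2}+\cA(g_+g_+^\top)\bigr)^{-1/2},\qquad P=\begin{pmatrix}a&b\\b&d\end{pmatrix}.
\end{equation}
With $e_1=(1,0)^\top$, define the smooth matrix function
\[
N(P)=-\frac{d}{dt}\Big|_{t=0}\eta\bigl(\eta^2P^{-2}+t\,\cA(e_1e_1^\top)\bigr)^{-1/2}.
\]
For all three variants, $\cA(e_1e_1^\top)$ is diagonal with first entry $1$. Hence $N_{11}(2I)=4/\eta^2$.

Put $w=v-\frac ba\,y$. Unless an argument is shown, $\lambda,\lambda',\omega,\omega'$ are evaluated at $w$. Define
\begin{gather*}
s=a\lambda-2,\qquad \xi=\tfrac b2\bigl(\tfrac32\lambda'y^2+\omega\bigr),\qquad \hat y=y+\xi,\qquad \gamma=2\omega',\\
\alpha=-\lambda'\det P,\qquad \beta=\lambda^3N_{11}(P)+\tfrac12\lambda'^2\det P,\qquad \mu=\alpha\omega,\qquad A=\beta\hat y^2 .
\end{gather*}
For AdaNorm and AdaDiag, $b=0$, so $w=v$ and $\hat y=y$. The two corrections are needed only for AdaFull.

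\paragraph{Convention on error terms.} A state is \emph{$\rho$-close} if $0<w\le\rho$, $|y|\le\rho$ and $\norm{P-2I}\le\rho$. In the one-step estimates below, the constants in $O(\cdot)$ and $\asymp$ do not depend on the state, on $\eta$, or on the small number $\rho$. The symbol $o(X)$ denotes a quantity bounded in absolute value by $c(\rho)X$, where $c(\rho)\to0$ as $\rho\to0$, with the same uniformity. In particular, with $\chi$ as in \eqref{eq:chi},
\[
b=o(1),\qquad \alpha=4+o(1),\qquad \beta=2/\chi+o(1).
\]

\section{Proof of Proposition~\ref{prop:steady}}\label{app:steady}

We measure the distance from the balance $s=0$, $A=\mu$ in the normalized variables
\[
z=\ln(A/\mu),\qquad \sigma=s/\theta,\qquad\text{where }\theta=\sqrt\mu .
\]
We also write $B(z)=1-\chi e^z$. By \eqref{eq:omega}, every $\rho$-close state satisfies
\begin{equation}\label{eq:scales}
\theta^2=o(\gamma),\qquad \gamma=o(\theta).
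\end{equation}
The same assumption gives $(\sqrt\omega)'=o(1)$ and $(\ln\omega')'=O((\ln\omega)')$ on $(0,2\rho]$. Thus $\theta=o(w)$, and
\begin{equation}\label{eq:slow}
\omega(w+t)=(1+o(1))\,\omega,\qquad \omega'(w+t)=(1+o(1))\,\omega'\qquad\text{for }t=O(\theta).
\end{equation}

\begin{lemma}[One iteration]\label{lem:step}
Let $\rho$ be small. At a $\rho$-close state with $|z|\le1$ and $|\sigma|\le1$, we have $|y|\asymp\norm g\asymp\theta$, $y_+=O(\theta)$, $\Delta P=O(\theta^2)$ and $\Delta(\gamma/\theta)=o(\gamma)$. Moreover,
\begin{align}
\Delta w&=-\tfrac12\mu B(z)+o(\mu),\label{eq:dw}\\
\Delta z&=2\theta\sigma+\gamma B(z)+o(\gamma),\label{eq:dz}\\
\Delta\sigma&=\theta(1-e^z)+\tfrac12\gamma B(z)\sigma+o(\gamma).\label{eq:dsigma}
\end{align}
\end{lemma}

\begin{proof}
We have $s=O(\theta)$ and $|\hat y|\asymp\theta$. Since $\hat y=(1+o(1))y+o(\theta^2)$, also $|y|\asymp\theta$. By \eqref{eq:scales}, any term $O(\theta^3)$ is $o(\gamma\theta)$.

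\emph{The gradient.} As $v-w=\frac bay=o(\theta)$, equation \eqref{eq:slow} shows that the components of $g$ are
\begin{equation}\label{eq:grad}
g^y=\lambda y+\tfrac ba\lambda'y^2+O(\theta^3),\qquad g^v=\tfrac12\lambda'y^2+\omega+o(\gamma\theta).
\end{equation}
Thus $\norm g\asymp\theta$, and
\begin{equation}\label{eq:yplus}
y_+=y-ag^y-bg^v=-(1+s)y-2\xi+o(\gamma\theta).
\end{equation}
In particular, $y_+=-y+O(\theta^2)$.

\emph{The preconditioner.} Since $v_+=w+O(\theta)$, we have $g_+=-\lambda ye_1+O(\theta^2)$. Then \eqref{eq:map} gives
\begin{equation}\label{eq:dP}
\Delta P=-\lambda^2y^2N(P)+O(\theta^3).
\end{equation}

\emph{The slow coordinate.} The update of $x$ gives the exact identity $v_+-\frac bay_+=w-\frac{\det P}{a}g^v$. Replacing $b/a$ by $b_+/a_+$ on the left costs $O(\theta^3)$, so
\begin{equation}\label{eq:dwprecise}
\Delta w=-\frac{\det P}{a}\,g^v+O(\theta^3).
\end{equation}
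Hence $\Delta w=y^2-2\omega+o(\theta^2)=\frac12(\chi A-\mu)+o(\theta^2)$, which is \eqref{eq:dw}. Combining \eqref{eq:grad}, \eqref{eq:dP} and \eqref{eq:dwprecise}, and using $\hat y^2=y^2+O(\theta^3)$, we get
\begin{equation}\label{eq:ds}
\Delta s=\lambda\,\Delta a+a\lambda'\,\Delta w+O(\theta^4)=\mu-A+o(\gamma\theta).
\end{equation}

\emph{The amplitude.} The increments of $b$ and $w$ are $O(\theta^2)$, and those of $y^2$ and $\omega$ are $O(\theta^3)$. Thus $\Delta\xi=O(\theta^3)$. Since also $s\xi=O(\theta^3)$, equation \eqref{eq:yplus} becomes
\[
\hat y_+=-(1+s)\hat y+o(\gamma\theta).
\]
The coefficients $\alpha$ and $\beta$ are smooth in $(w,P)$, so their logarithms change by $O(\theta^2)=o(\gamma)$. Using \eqref{eq:slow} and \eqref{eq:dw}, we obtain
\[
\Delta\ln A=2s+o(\gamma),\qquad \Delta\ln\mu=\frac{\omega'}{\omega}\,\Delta w+o(\gamma)=-\gamma B(z)+o(\gamma).
\]
Their difference is \eqref{eq:dz}. The second formula also gives $\theta/\theta_+=1+\frac12\gamma B(z)+o(\gamma)$, which together with \eqref{eq:ds} gives \eqref{eq:dsigma}. Finally, $\Delta\ln\gamma=O(|\Delta\ln\omega|)=O(\gamma)$, so $\Delta(\gamma/\theta)=O(\gamma^2/\theta)=o(\gamma)$.
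\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steady}]
We restrict $\eta$ to a compact neighborhood of $\eta_0$ inside $(1,\infty)$, so that $\chi$ stays in a compact subset of $(1/3,1)$.

\emph{Step 1: a corrected energy.} Let $c=(3\chi-1)/4>0$, and define
\[
H=\sigma^2+e^z-1-z,\qquad J=\frac\gamma\theta\,\sigma\,Q(z),\qquad Q(z)=B(z)+c(e^z-1).
\]
The function $H$ is nonnegative, has compact sublevel sets, and vanishes only at $z=\sigma=0$. Under the hypotheses of Lemma~\ref{lem:step}, both $J$ and $J_+$ are $o(1)$. The increments of $z$ and $\sigma$ are $O(\theta)$, so second-order Taylor terms are $O(\theta^2)=o(\gamma)$. The terms of order $\theta$ cancel in $\Delta H$, and we find
\begin{align*}
\Delta H&=\gamma B(z)\bigl(\sigma^2+e^z-1\bigr)+o(\gamma),\\
\Delta J&=\gamma\bigl((1-e^z)Q(z)+2\sigma^2Q'(z)\bigr)+o(\gamma).
\end{align*}
Since $Q'(z)=(c-\chi)e^z$ and $3\chi-2c=1+2c$, their sum is
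\begin{equation}\label{eq:lyapunov}
\Delta(H+J)=-\gamma\Bigl[\bigl((1+2c)e^z-1\bigr)\sigma^2+c(e^z-1)^2\Bigr]+o(\gamma).
\end{equation}
Fix $h>0$, independent of $\rho$ and $\eta$, so small that $H\le3h$ implies
\[
|z|\le1,\qquad|\sigma|\le1,\qquad B(z)\ge\tfrac12(1-\chi),\qquad(1+2c)e^z-1\ge c .
\]
The bracket in \eqref{eq:lyapunov} is then bounded below by a positive constant on $\{h\le H\le3h\}$.

\emph{Step 2: invariance.} Fix $\rho$ small. Consider a $\rho$-close state with
\begin{equation}\label{eq:trap}
H\le3h\qquad\text{and}\qquad H+J\le2h .
\end{equation}
If $H\ge h$, then $H+J$ decreases by \eqref{eq:lyapunov}. If $H<h$, then $H_++J_+\le h+o(1)\le2h$. In both cases $H_+\le2h+|J_+|\le3h$, so the next state satisfies \eqref{eq:trap}.

Lemma~\ref{lem:step} and $\theta=o(w)$ also give, for a constant $C_1\ge1$,
\begin{equation}\label{eq:drift}
0<w_+<w,\qquad w-w_+\asymp\omega(w),\qquad|y_+|\le\rho,\qquad\norm{\Delta P}\le C_1(w-w_+).
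\end{equation}
Suppose that the initial state satisfies
\begin{equation}\label{eq:init}
w_0>0,\qquad|y_0|<\rho,\qquad\norm{P_0-2I}+C_1w_0<\rho,\qquad H_0<h .
\end{equation}
It is then $\rho$-close and satisfies \eqref{eq:trap}. The last bound in \eqref{eq:drift} telescopes, so by induction every later state has these two properties.

\emph{Step 3: asymptotics.} By \eqref{eq:slow} and \eqref{eq:drift}, $\int_{w_{k+1}}^{w_k}dv/\omega(v)\asymp1$. Summing gives the second part of \eqref{eq:steady} and forces $w_k\to0$. The first part is $\norm g\asymp\theta$. Since $y_k$ and $s_k$ are $O(\theta_k)$, we get $x_k\to0$ and $a_k\to2$. The eigenvalues of $P_k\nabla^2f(0)$ are $a_k$ and $0$, which proves the last claim of the proposition.

\emph{Step 4: initialization.} The conditions \eqref{eq:init} are open in $(x_0,\eta,\delta)$. For $t>0$, take
\[
\eta=\eta_0,\qquad \delta=\tfrac12\eta_0\lambda(t),\qquad v_0=t,\qquad y_0=\sqrt{2\chi\,\omega(t)} .
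\]
For each variant, $P_0=\frac{2}{\lambda(t)}I+O(\omega(t))$. Hence $w_0=t+O(\omega(t)^{3/2})$ and $s_0=O(\omega(t))$. As $t\to0$, we get $z_0\to0$ and $\sigma_0\to0$. So \eqref{eq:init} holds for all three variants when $t$ is small, and $\delta\to\eta_0/2$. The runs stay within $O(\rho)$ of the origin, and $\rho$ can be taken arbitrarily small. This verifies Definition~\ref{def:robust}.
\end{proof}

\section{Proof of Theorem~\ref{thm:burst}}\label{app:burst}

We keep the notation of Appendix~\ref{app:coordinates}. Now $b=0$, $w=v$, $A=\beta y^2$, and
\[
\mu\asymp v^{p-1},\qquad \gamma=(1+o(1))\,\frac{p-1}{2}\,\frac\mu v .
\]
Define
\[
m=\frac{2(p-1)}{3(1-\chi)}=\frac{(p-1)(2+\eta^2)}{3}.
\]
By the hypotheses on $p$, $\eta_0$ and $\kappa$, we can fix $\varepsilon>0$ and a compact neighborhood of $\eta_0$ on which
\begin{equation}\label{eq:m}
2<m-\varepsilon,\qquad m+\varepsilon<\min\{p-1,\ \kappa(p-2)\}.
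\end{equation}
For a $\rho$-close state with $y\ne0$, put
\[
\Lambda=\ln(1/A),\qquad V=\mu\Lambda,\qquad E=s^2+A+V,\qquad Z=A+\mu,\qquad\zeta=Z/v .
\]
For small $\rho$ we have $\Lambda\ge1$, and hence $Z\le E$. Call such a state \emph{admissible} if
\begin{equation}\label{eq:admissible}
v^{m+\varepsilon}\le E\le v^{m-\varepsilon}.
\end{equation}
We show that suitable runs remain admissible forever, and that $A$ accounts for most of the energy $E$ infinitely often.

\paragraph{Step 1: one iteration.} At an admissible state, \eqref{eq:m} gives
\begin{equation}\label{eq:small}
\sqrt E=o(v),\qquad\mu\ln(1/\mu)=o(E),\qquad\gamma=O(\zeta),\qquad\zeta=o(\sqrt E).
\end{equation}
We also have $A\Lambda\le Z\ln(1/\mu)$. This is clear if $A\ge\mu$. Otherwise it follows because $t\ln(1/t)$ is increasing near $0$. Consequently,
\begin{equation}\label{eq:log}
\gamma A\le\gamma A\Lambda=O\bigl(\zeta\mu\ln(1/\mu)\bigr)=o(\zeta E).
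\end{equation}
The position is updated exactly by
\[
y_+=-(1+s+4ay^2)\,y,\qquad\Delta v=-d\,\bigl(\tfrac12\lambda'y^2+\omega\bigr).
\]
Thus $y_+\ne0$, $g_+^y=-\lambda y\,(1+O(\sqrt E))$ and $g_+^v=O(Z)$. For AdaNorm and AdaDiag, the map $\cA$ discards the off-diagonal product $g_+^yg_+^v$. Therefore $\Delta P=-\lambda^2y^2N(P)+O(Z\sqrt E)$. In particular, $P$, $\alpha$ and $\beta$ change by $O(Z)$. Substituting into the definitions yields
\begin{equation}\label{eq:burststep}
\begin{aligned}
\Delta v&=\tfrac12(\chi A-\mu)+o(Z),&\qquad\Delta s&=\mu-A+O(Z\sqrt E),\\
\Delta\Lambda&=-2s+O(E),&\Delta A&=2sA+O(AE),\\
\Delta\mu&=\gamma(\chi A-\mu)+o(\gamma Z),&\Delta\gamma&=O(\gamma\zeta).
\end{aligned}
\end{equation}

\paragraph{Step 2: decay of the energy.} Write $\Delta V=\Lambda\Delta\mu+\mu\Delta\Lambda+\Delta\mu\,\Delta\Lambda$. By \eqref{eq:log} and \eqref{eq:burststep}, the three terms are
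\[
-\gamma V+o(\zeta E),\qquad-2s\mu+O(ZE),\qquad O(\mu\zeta\sqrt E).
\]
Also $\Delta(s^2)=2s(\mu-A)+O(ZE)$. Both $ZE$ and $\mu\zeta\sqrt E$ are $o(\zeta E)$. On adding $\Delta A$, the terms linear in $s$ cancel, and
\begin{equation}\label{eq:dE}
\Delta E=-\gamma V+o(\zeta E).
\end{equation}
Let $K=\frac13\gamma s\Lambda$. Since $\gamma\Lambda=O(V/v)$, we have $K=O(E^{3/2}/v)=o(E)$, and the same bound holds for $\gamma s_+\Lambda_+$. By \eqref{eq:burststep},
\[
\Delta(s\Lambda)=\Lambda\,\Delta s+s_+\Delta\Lambda=V-2s^2+O(A\Lambda)+O(E^{3/2}).
\]
Using \eqref{eq:log} and $\Delta\gamma=O(\gamma\zeta)$, we get $\Delta K=\frac13\gamma(V-2s^2)+o(\zeta E)$. Adding \eqref{eq:dE} and using \eqref{eq:log} again gives $\Delta(E+K)=-\frac23\gamma E+o(\zeta E)$. Hence
\begin{equation}\label{eq:dlogE}
\Delta\ln(E+K)=-\frac{p-1}{3}\,\frac\mu v+o(\zeta).
\end{equation}

\paragraph{Step 3: invariance.} Define $\nu=v+\frac{1+\chi}4s$ and $\tilde\nu=v+\frac\chi2s$. Both equal $(1+o(1))v$. From \eqref{eq:burststep},
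\begin{equation}\label{eq:nu}
\Delta\nu=-\frac{1-\chi}{4}\,Z+o(Z),\qquad\Delta\ln\tilde\nu=-\frac{1-\chi}{2}\,\frac\mu v+o(\zeta).
\end{equation}
In particular, $-\Delta\ln\nu\asymp\zeta$. By \eqref{eq:dlogE} and the definition of $m$,
\begin{equation}\label{eq:invariant}
\Delta\bigl(\ln(E+K)-m\ln\tilde\nu\bigr)=o(\zeta).
\end{equation}
Fix $\rho$ small, and then $\rho'$ small compared with $\rho$. Assume that
\begin{equation}\label{eq:burstinit}
0<v_0<\rho',\qquad0<|y_0|<\rho',\qquad\norm{P_0-2I}<\rho',\qquad|\ln E_0-m\ln v_0|<1 .
\end{equation}
The initial state is then admissible.

Suppose that the states $0,\dots,k-1$ are admissible. One iteration changes $v$ and $E$ by factors $1+o(1)$. So at time $k$ we still have $0<|y_k|=o(v_k)$ and $K_k=o(E_k)$, and both $\nu_k$ and $\tilde\nu_k$ equal $(1+o(1))v_k$. Summing the estimates for $\Delta\nu$ and $\Delta\ln\nu$ gives
\[
0<v_k\le2v_0,\qquad\sum_{j<k}Z_j=O(v_0),\qquad\sum_{j<k}\zeta_j=O\bigl(\ln(1/v_k)\bigr).
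\]
Since $\Delta P=O(Z)$, the state $k$ is $\rho$-close. Summing \eqref{eq:invariant} gives
\[
|\ln E_k-m\ln v_k|\le1+o(1)\ln(1/v_k)\le\varepsilon\ln(1/v_k),
\]
which is \eqref{eq:admissible}. By induction, all states are admissible.

The conditions \eqref{eq:burstinit} are open in $(x_0,\eta,\delta)$. For small $t>0$, they hold for both variants at
\[
\eta=\eta_0,\qquad\delta=\tfrac12\eta_0\lambda(t),\qquad v_0=t,\qquad y_0=\sqrt{\chi t^m/2}.
\]
Indeed, $s_0=O(t^m)$, $A_0/t^m\to1$ and $V_0/t^m\to0$ as $t\to0$. The runs stay within $O(\rho)$ of the origin, and $\delta\to\eta_0/2$. It remains to show that they converge and have the two stated properties.

\paragraph{Step 4: time scale and path length.} In the rest of the proof, $c$ denotes a positive constant that may change from line to line. By \eqref{eq:nu}, $\Delta\nu\le-c\,\nu^{p-1}$. Thus $\nu_k\to0$, and so $x_k\to0$.

Let $I_j$ be the interval of indices $k$ with $2^{-j-1}<\nu_k\le2^{-j}$. For large $j$, equation \eqref{eq:nu} gives $\sum_{k\in I_j}(A_k+\mu_k)\asymp2^{-j}$. Summing the formula for $\Delta s$ and using $s=o(v)$ gives $\sum_{k\in I_j}(\mu_k-A_k)=o(2^{-j})$. Therefore
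\begin{equation}\label{eq:blocks}
\sum_{k\in I_j}A_k\asymp\sum_{k\in I_j}\mu_k\asymp2^{-j}.
\end{equation}
Since $\mu_k\asymp2^{-j(p-1)}$ on $I_j$, we get $|I_j|\asymp2^{j(p-2)}$. Hence
\begin{equation}\label{eq:vrate}
v_k\asymp k^{-1/(p-2)},
\end{equation}
with constants that may depend on the run. Moreover, $\norm{g_k}\ge c\sqrt{A_k}\ge cA_k/\sqrt{E_k}$. By \eqref{eq:admissible} and \eqref{eq:blocks},
\[
\sum_{k\in I_j}\norm{g_k}\ge c\,2^{j(m-\varepsilon-2)/2}\longrightarrow\infty .
\]
So the path has infinite length.

\paragraph{Step 5: the spikes.} Let $X_k=\ln(A_k/\nu_k^p)$. By \eqref{eq:small}, \eqref{eq:burststep} and \eqref{eq:nu},
\begin{equation}\label{eq:dX}
\Delta X=2s+o(\sqrt E).
\end{equation}
Whenever $X\ge0$, we have $V\le p\mu\ln(1/\nu)=o(E)$.

By \eqref{eq:blocks}, every block $I_j$ with $j$ large contains an index with $A_k\ge c\mu_k\ge\nu_k^p$. Thus $X_k\ge0$ infinitely often. If this held for all large $k$, then \eqref{eq:dE} would give $\Delta\ln E=o(\zeta)$ from some time on. Summing would give $E_k\ge cv_k$ for large $k$, which contradicts $E_k\le v_k^2$. So $X_k<0$ infinitely often as well.

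It follows that there are infinitely many $k$ with $X_k\ge\max\{0,X_{k-1},X_{k+1}\}$. At such an index, \eqref{eq:dX} gives $s_k\le o(\sqrt{E_k})$ and $s_{k-1}\ge-o(\sqrt{E_k})$. Since $s_k-s_{k-1}=O(E_k)$, we obtain $s_k^2=o(E_k)$. We also have $V_k=o(E_k)$, so $A_k\ge E_k/2$. By \eqref{eq:admissible} and \eqref{eq:vrate}, these indices satisfy
\[
f_p(x_k)\ge\tfrac7{16}y_k^2\ge c\,E_k\ge c\,v_k^{m+\varepsilon}\ge c\,k^{-(m+\varepsilon)/(p-2)} .
\]
By \eqref{eq:m}, $(m+\varepsilon)/(p-2)<\kappa$. Since $\min f_p=0$, this proves Theorem~\ref{thm:burst}. \qed

\end{document}
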